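# The Price of Saving Queries when Learning Functional Logic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The FILP system of Bergadano and Gunetti completes its examples by querying the user, even when fewer examples would determine the program. We study the cost of avoiding these queries, for learners that must select a complete and consistent program from a list of $m$ clauses. For constant $s$, one can always save $s$ queries with $m^{s+1}$ clause evaluations, times a polynomial in the number of completed examples. Under the randomized Strong Exponential Time Hypothesis the exponent $s+1$ is optimal, even when two initial examples already determine the program. Under the same hypothesis we give nearly matching bounds on the success probability of polynomial-time learners that ask a constant fraction of the queries.

## 1 Introduction

Many systems for Inductive Logic Programming evaluate clauses extensionally: the result of a recursive call is looked up among the examples [Quinlan, 1990]. Each clause can then be judged on its own, but only if the right examples are present. FILP [Bergadano and Gunetti, 1993] secures them in the manner of the eager strategy of MIS [Shapiro, 1983], by asking the user for the output of every call that a candidate clause makes. The same device reappears in program synthesis [Albarghouthi *et al.*, 2013], where such example sets are called trace-complete [Osera and Zdancewic, 2015].

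Bergadano and Gunetti note that some of these queries may be superfluous, because fewer examples can already leave a single program. They state the belief that this cannot be avoided without abandoning extensional evaluation, at the risk of backtracking. Later synthesizers do give up trace-completeness in favor of search [Lubin *et al.*, 2020; Miltner *et al.*, 2022], but we know of no bound on the rate at which search replaces queries. Dropping all the queries can be intractable. One might still hope to drop half of them, or at least a hundred out of a million.

We show that in the worst case even the second hope fails. Let $m$ be the number of candidate clauses, $N$ the number of completed examples, and $Q$ the number of queries asked by FILP. Let SETH denote the randomized Strong Exponential Time Hypothesis.

- **Each query saved costs a factor $m$.** For constant $s$, a learner can always succeed with $Q-s$ queries and $m^{s+1}N^{O(1)}$ clause evaluations. Under SETH, time $m^{s+1-\varepsilon}N^{O(1)}$ is not enough. This holds even on tasks where two initial examples determine the program, so that all $Q$ queries are logically superfluous.
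- **Small hypothesis spaces are an exception.** In polynomial time, $\mu=\min(m,Q)$ queries always suffice. Unless NP $\subseteq$ BPP, $\mu-\mu^{\varepsilon}$ do not.
- **Accepting failure helps by a limited amount.** Suppose that the target has $k$ clauses and $m=\Theta(Q^a)$, for constant integers $k$ and $a$. With a constant fraction $\gamma$ of the queries, a polynomial-time learner can succeed with probability $\gamma^{ak}-o(1)$. Under SETH, for $k\ge c+4$, no learner with time $O(m^c)$ can guarantee a constant more than $\gamma^{a(k-c-3)}$.

The lower bounds allow arbitrary adaptive input/output queries, randomization, and any way of evaluating clauses. They are worst-case bounds over explicitly listed hypothesis spaces, and they require the learner, like FILP, to build its program from the hypothesis space. For learners that use the background predicates only by evaluating them, SETH is not needed.

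## 2 Learning with Fewer Queries

We first fix the learning problem. We then consider replacing queries with search and replacing them with guesses, and give a procedure and a lower bound for each.

### 2.1 Tasks and completed examples

A *call* is an inductive predicate together with ground input values. We write $P\vdash x\to y$ if the program $P$, with the background predicates, derives the output $y$ for the call $x$. Clauses obey functional modes: the inputs of each body literal are bound when it is reached, and the output of the head is bound at the end. A background literal either fails or has one output.

A *table* is a partial map $g$ from calls to outputs. A clause is evaluated at $x$ *under* $g$ from left to right, reading the outputs of inductive literals from $g$. It may fail, *return* an output, or get *stuck* on a call outside $g$. A clause whose head does not match $x$ fails.

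**Definition 1:** A *task* consists of background predicates, a list $H$ of $m$ clauses, a finite nonempty table $E$ of initial examples, and a total function $f$ on calls that extends $E$. We require that:

- there is a well-founded order on calls such that, under any table, a clause of $H$ evaluated at $x$ makes only calls smaller than $x$;
- there is a *target* $P^*\subseteq H$, with $k$ clauses, such that $P^*\vdash x\to y$ iff $y=f(x)$.

A *solution* is a program $P\subseteq H$ that derives, for each call of $E$, the given output and no other. The learner receives the background predicates, $H$ and $E$. A *query* asks for $f(x)$ at any call $x$. ■

Solutions are thus the complete and consistent programs of Bergadano and Gunetti. The second requirement has the following consequence.

(∗) At every call $x$, under $f$, some target clause returns $f(x)$ and no target clause returns anything else.

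**Definition 2:** A table $g$ is *closed* if no clause of $H$ gets stuck at a call of $g$. A clause is *sound* for $g$ if at no call $x$ of $g$ does it return an output different from $g(x)$. A closed table is *covered* if at each of its calls some sound clause returns an output. The *completion* $C$ is the least set of calls that contains those of $E$ and makes $f|_C$ closed. We put $N=|C|$ and $Q=N-|E|$. ■

The completion is finite by König's lemma, and $f|_C$ is covered by (∗). FILP obtains this table with $Q$ queries. Its correctness theorems amount to the next lemma, which we also need for tables that differ from $f$.

**Lemma 1:** Let $g$ be closed and covered, and let $P$ be the set of clauses sound for $g$. For every call $x$ of $g$, $P\vdash x\to y$ iff $y=g(x)$.

**Proof** (by induction on $x$)
Take a derivation of $x\to y$ and read its first clause from left to right. By closedness and the induction hypothesis, each inductive literal in turn is a call of $g$ and receives the output recorded in $g$. So the clause returns $y$ under $g$, and soundness gives $y=g(x)$. Conversely, some sound clause returns $g(x)$, and its inductive literals are derivable by the induction hypothesis. ■

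Learners are randomized random-access machines, and evaluating a background literal counts as one step. A run *succeeds within $q$ queries and $T$ steps* if it outputs a solution within these limits. Our lower bounds ask for nothing more. When our procedures succeed, their programs also agree with all the answers received.

SETH is the randomized form of a hypothesis of [Impagliazzo and Paturi, 2001]. It says that there is no $\delta>0$ such that, for every $r$, satisfiability of $r$-CNF formulas in $\lambda$ variables can be decided with bounded error in time $O(2^{(1-\delta)\lambda})$.

### 2.2 Replacing queries with search

The last few queries can be replaced by trying all the clauses that might answer them.

A *trial* starts from a copy of a table $g$ and a sequence of $s$ clauses. It evaluates every clause of $H$ at every call of the table, including the calls added along the way. When it meets a missing call $x$, it takes the next unused clause of the sequence and evaluates it at $x$, treating further missing calls in the same way. It enters the returned output as the value of $x$, and resumes. The trial is abandoned if that clause fails or the sequence is exhausted. The learner is the following:

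> $g\leftarrow E$
> repeat
> &emsp;for each sequence in $H^s$ do
> &emsp;&emsp;if its trial ends with a covered table then return the clauses sound for that table
> &emsp;find a missing call on which some clause, evaluated at a call of $g$, gets stuck
> &emsp;query it and add the answer to $g$

**Theorem 1:** For every $s\ge0$, this learner always outputs a solution. It asks at most $\max(Q-s,0)$ queries and performs $O(m^{s+1}(N+s)^2)$ clause evaluations.

**Proof**
A finished trial gives a closed table extending $g$, so any output is a solution by Lemma 1.

Throughout the run, $g\subseteq f|_C$. Suppose that at most $s$ calls of $C$ are missing from $g$. Consider a sequence that supplies, for each missing call $x$ in the order met, a target clause returning $f(x)$ under $f$. Its trial meets only calls of $C$ and enters only true values. It therefore ends with $f|_C$, which is covered. If more than $s$ calls are missing, then $g$ is not closed, and the query in the last line exists and belongs to $C$. This proves the bound on queries.

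There are at most $Q+1$ rounds of $m^s$ trials, and each trial needs $O(m(N+s))$ evaluations. ■

### 2.3 A task where every query counts

The above procedure makes no attempt to choose which $s$ queries to save. We now show that choosing cannot lower the exponent. In our tasks, each queried call has a predictable output except at one hidden position, where the answers give away most of the solution of a hard search problem.

Fix $n\ge2$, $s\ge1$, $\ell_0\ge0$ and $\ell\ge1$, and put $\lambda=\ell_0+s\ell$. Let $\varphi$ be a predicate on $\{0,1\}^\lambda$ with exactly one satisfying string $w^*=w_0w_1\cdots w_s$, where $w_0$ has length $\ell_0$ and the other pieces have length $\ell$. Let $z_1,\dots,z_n$ be distinct strings of equal length, one of which, $z_{v^*}$, is a prefix of $w^*$.

The *flag task* has inductive predicates $p$ and $piece_1,\dots,piece_{s-1}$, with inputs in $\{0,\dots,n+1\}$. Its initial examples are $p(0,ok)$ and $p(n+1,ok)$. Its clauses are:

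> Base: &ensp; $p(I,Y)$ :- $I=0,\ assign(ok,Y)$.
>
> Move$[v,u]$: &ensp; $p(I,Y)$ :- $pred(I,J),\ p(J,Z),\ move(v,u,I,Z,Y)$.
>
> Show$[j,u]$: &ensp; $piece_j(I,Y)$ :- $p(I,Z),\ show(u,Z,Y)$.
>
> Judge$[u]$: &ensp; $p(I,Y)$ :- $pred(I,J),\ p(J,Z),\ unflag(Z,U_0),$
> &emsp;&emsp; $piece_1(J,U_1),\dots,piece_{s-1}(J,U_{s-1}),\ judge(J,U_0,\dots,U_{s-1},u,Y)$.

Here $1\le v\le n$ and $1\le j<s$. The constant $u$ ranges over $\{0,1\}^{\ell_0}$ in Move and over $\{0,1\}^\ell$ in Show and Judge. Hence
$$m=1+n2^{\ell_0}+s2^\ell .$$
The background predicates behave as follows.

- $pred(i)$ returns $i-1$, and fails on $0$.
- $move(v,u,i,ok)$ returns $flag(u)$ if $i=v$, and $ok$ otherwise. If $z$ is a flag and $i=v+1$, then $move(v,u,i,z)$ fails. In all other cases it returns $bad$.
- $show(u,z)$ returns $u$ if $z$ is a flag, and $none$ otherwise.
- $unflag(flag(u))$ returns $u$, and $unflag$ fails on other values.
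- $judge(v,u_0,\dots,u_s)$ returns $ok$ if $1\le v\le n$ and $u_0\cdots u_s$ is a string that satisfies $\varphi$ and begins with $z_v$. Otherwise it returns $bad$.

All this can be written down from $\varphi$ and the $z_v$, without knowing $w^*$ or $v^*$. Calls are ordered by $p(i)<piece_j(i)<p(i+1)$. The target is
$$P^*=\{\text{Base},\ \text{Move}[v^*,w_0],\ \text{Judge}[w_s]\}\cup\{\text{Show}[j,w_j]:1\le j<s\}.$$

**Lemma 2:** $P^*$ computes the following function $f$. For $i\ne v^*$, $p(i)\to ok$ and $piece_j(i)\to none$. At $v^*$, $p(v^*)\to flag(w_0)$ and $piece_j(v^*)\to w_j$. Moreover $Q=n+s-1$, and $P^*$ is the only solution.

**Proof**
The values follow by induction on $i$. At $i=v^*+1$ the Move clause fails and the Judge clause returns $ok$. At every other $i\ge1$ the Move clause applies, and all Judge clauses fail before calling a $piece$ predicate. So the completion consists of $p(0),\dots,p(n+1)$ and the $s-1$ calls $piece_j(v^*)$.

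Let $P$ be a solution. It contains Base, because of the first example. A derivation for $p(n+1)$ includes one for every $p(i)$, and only Move clauses apply at $p(1)$, so $P$ contains a Move clause. Every Move clause passes $bad$ upwards. Since $P$ does not derive $p(n+1)\to bad$, it derives $bad$ for no $p(i)$.

If Move$[v,u]\in P$, this clause and Base derive $p(v)\to flag(u)$. A clause Move$[v',u']$ with $v'\neq v$ would turn this into $p(v+1)\to bad$. So all Move clauses of $P$ have the same $v$. It follows that $p(i)$ has only the output $ok$ for $i<v$, that $p(v)$ has only flags as outputs, and that the Move clauses fail at $v+1$. Hence $P$ contains a Judge clause, and a Show clause for each $j$.

Now choose from $P$ any Move$[v,u_0]$, any Show$[j,u_j]$ for each $j$, and any Judge$[u_s]$. With Base, they derive the output $judge(v,u_0,\dots,u_s)$ for $p(v+1)$. This is not $bad$, so $u_0\cdots u_s=w^*$ and $v=v^*$. The choice was arbitrary, so $P=P^*$. ■

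Since $\varphi$ determines $v^*$, a learner might direct its queries by studying $\varphi$. The next lemma shows that even the ability to exclude one position is enough to find $w^*$ without any user. The idea of turning exclusions into a search algorithm comes from work on membership comparable sets [Beigel *et al.*, 1995; Sivakumar, 1999].

**Lemma 3:** Fix $\varphi$ and the parameters above. Suppose that on every flag task built from them a learner succeeds within $q$ queries and $T$ steps with probability at least $(q+1)/n$. Then $w^*$ can be found, with probability at least $2/3$ and without access to $f$, in $n^3T(\lambda\log n)^{O(1)}$ steps, counting an evaluation of $\varphi$ as one step.

**Proof**
We keep a list of distinct strings of equal length, meant to contain a prefix of $w^*$. It starts with the empty string. We repeat the following $\lambda$ times: replace each string by its two one-bit extensions, then prune the list until fewer than $n$ strings remain. At the end we test the remaining strings with $\varphi$. There are at most $\lambda n$ pruning steps.

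A pruning step takes $n$ strings $z_1,\dots,z_n$ of the list and presents the corresponding input to the learner. It runs the learner $R=\lceil n^2\ln(3\lambda n)\rceil$ times, cutting each run off at the limits $q$ and $T$. Queries are answered by a *quiet user*, who says $ok$ for $p$ and $none$ for every $piece_j$. If a run outputs a program of the same form as $P^*$ whose constants spell a string satisfying $\varphi$, we stop with that string.

Otherwise, say that a run *touches* $v$ if it queries a call with input $v$. We delete a string $z_v$ whose index was touched by the fewest runs. Each run touches at most $q$ indices, so this one was touched by at most $qR/n$ runs.

If no $z_v$ is a prefix of $w^*$, the deletion is harmless. Suppose that $z_{v^*}$ is one, so that the learner's input is that of a flag task. By Lemma 2, the quiet user agrees with $f$ until $v^*$ is touched, and $P^*$ is the only solution. So each run touches $v^*$ or outputs $P^*$ with probability at least $(q+1)/n$. By Hoeffding's inequality, more than $qR/n$ runs do so, except with probability $e^{-2R/n^2}\le 1/(3\lambda n)$. Outside this exception, we either stop with $w^*$ or keep $z_{v^*}$. A union bound over the pruning steps gives the success probability.

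There are at most $\lambda nR$ runs. The clauses can be generated as the learner reads them, which gives the time bound. ■

We also use the isolation theorem of [Valiant and Vazirani, 1986]. One can sample in polynomial time a system of affine equations over GF(2) such that, for every nonempty $A\subseteq\{0,1\}^\lambda$, with probability $\Omega(1/\lambda)$ exactly one element of $A$ solves the system.

Lemma 3 therefore yields a bounded-error satisfiability test. Take $\varphi$ to be the given formula together with such a system, run the procedure, and verify any string found. Repeat this $O(\lambda)$ times. The procedure keeps its time bound even when $\varphi$ has no satisfying string or several.

**Theorem 2:** Assume SETH, and fix $s\ge1$, $\varepsilon>0$ and a rational $\eta\in(0,1]$. Consider tasks with $N=\Theta(m^\eta)$, two initial examples, and a unique solution, which has $s+2$ clauses. No learner limited to $O(m^{s+1-\varepsilon}/N^4)$ steps does either of the following on all sufficiently large such tasks:

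(a) succeed with probability 1 within $Q-s$ queries;

(b) succeed with probability at least $\gamma'$ within $\gamma Q$ queries, for rational constants $0\le\gamma<\gamma'\le1$.

In particular, no learner saves $s$ queries on all tasks with $Q\ge s$ in time $m^{s+1-\varepsilon}N^{O(1)}$.

**Proof** (by contradiction)
Use flag tasks with $n=2^{\lceil\eta\ell\rceil}$ and $\ell_0=\ell-\lceil\eta\ell\rceil$. Then
$$m=(s+1)2^\ell+1,\qquad N=n+s+1=\Theta(m^\eta),\qquad 2^\lambda=\Theta(m^{s+1}/n).$$
In case (a), $q=Q-s=n-1$, so $(q+1)/n=1$. In case (b), $q=\lfloor\gamma Q\rfloor$, so $(q+1)/n\le\gamma'$ for large $n$. In both cases Lemma 3 applies, and
$$n^3T=O(m^{s+1-\varepsilon}/n)=O(2^{\lambda-\varepsilon\ell})=O\big(2^{(1-\varepsilon/(s+1))\lambda}\big).$$
Any $r$-CNF formula can be padded with $O(s)$ variables to reach one of these values of $\lambda$. For fixed $r$, each background literal takes time polynomial in $\lambda$. So the above test decides satisfiability in time $2^{(1-\varepsilon/(s+1))\lambda}\lambda^{O(1)}$ for every $r$, contrary to SETH.

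For the last statement, a bound $m^{s+1-\varepsilon}N^b$ is $O(m^{s+1-\varepsilon/2}/N^4)$ when $\eta\le\varepsilon/(2b+8)$. ■

Taking $\eta=1$ and $s$ large, we obtain a simple consequence of SETH. Every polynomial-time learner that always succeeds asks all but a constant number of FILP's queries, on arbitrarily large tasks whose solution was determined from the start.

### 2.4 Letting the clauses vote

In the tasks above, $m>Q$. When $m$ is much smaller than $Q$, most queries can be avoided without search. We use the known rule of asking only when the surviving hypotheses disagree [Cohn *et al.*, 1994; Li *et al.*, 2008], applied to single clauses.

The learner *visits* the calls of $E$. To visit $x$, it evaluates every clause of $H$ at $x$, first visiting any call made by the clause that has not yet been visited. A clause that returns an output *votes* for it. If $x$ is in $E$, the given output is entered in the table. Otherwise, if the surviving voters agree, their output is entered, and if they disagree the user is queried. Clauses that voted for a different output are discarded from later votes. At the end the learner returns the clauses sound for its table.

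**Theorem 3:** This learner always outputs a solution, with $O(mN)$ clause evaluations and at most $\min(m-1,Q)$ queries. Let $\mu=\min(m,Q)$ and $0<\varepsilon<1$. Unless NP $\subseteq$ BPP, no polynomial-time learner always succeeds within $\mu-\mu^\varepsilon$ queries, even on tasks with a unique solution.

**Proof**
Suppose that all outputs entered so far are true. By (∗), no target clause has been discarded, and one of them votes for $f(x)$. So a unanimous vote is correct. By induction the final table is $f|_C$, and Lemma 1 applies. Every query belongs to $C$ and discards at least one clause, and the target clauses survive. This gives the upper bound.

For the lower bound, use flag tasks with $\ell_0=0$, $\ell=1$, $s=\lambda$ and $n=\lambda^{\lceil1/\varepsilon\rceil}$. Then $m=n+2\lambda+1$ and $\mu=Q=n+\lambda-1$, so $\mu-\mu^\varepsilon\le n-1$. Lemma 3 with $q=n-1$, together with isolation, puts satisfiability in BPP. ■

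If failure is tolerated, the learner can also trust a large majority. The following rule combines multiplicative weights for voters that may abstain [Littlestone, 1988; Freund *et al.*, 1997], a threshold for doubt [Sayedi *et al.*, 2010], and random checks [Helmbold and Panizza, 1997].

The parameters are an integer $h\ge2$ and a probability $\rho$. Every clause starts with weight 1. Calls are visited as before, and the output for $x$ is settled as follows:

> $y\leftarrow$ the output with the greatest voting weight, ties being broken in a fixed way
> call $x$ *doubtful* if $y$ has less than a fraction $1-1/h$ of the voting weight
> if $x$ is in $E$ then $g(x)\leftarrow E(x)$
> &emsp;else if $x$ is doubtful, or a coin of bias $\rho$ shows heads, then query $g(x)$
> &emsp;else $g(x)\leftarrow y$
> give weight 0 to the voters for outputs other than $g(x)$
> if $x$ is doubtful then multiply the weights of the voters for $g(x)$ by $h/(h-1)$
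> &emsp;else if $g(x)\neq y$ then multiply them by $h$

The learner gives up if no voter has positive weight.

**Theorem 4:** Fix integers $a,k\ge1$ and a rational $\gamma\in(0,1)$. On tasks with a $k$-clause target and $m=\Theta(Q^a)$, this learner, with suitable $h$ and $\rho$, succeeds within $\gamma Q$ queries and polynomial time with probability at least $\gamma^{ak}-o(1)$ as $Q\to\infty$.

**Proof**
Take $h=\lceil m^{1/a}/\log^2m\rceil$ and $\rho=\gamma-1/\lceil\sqrt{\log m}\,\rceil$. Consider first the *reference run*, in which every coin shows heads and all entries are therefore true. Call $x$ *surprising* if it is not doubtful in this run and $y\ne f(x)$.

At a doubtful call, $f(x)$ has less than a fraction $1-1/h$ of the voting weight. At a surprising call it has at most a fraction $1/h$. So the total weight never increases, and the product of the weights of the target clauses is at most $m^k$.

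By (∗), this product never decreases. It grows by a factor of at least $h$ at each surprising call, and at least $h/(h-1)\ge e^{1/h}$ at each doubtful call. Hence there are at most $hk\ln m=O(Q/\log Q)$ doubtful calls. There are at most $k\ln m/\ln h=ak+o(1)$ surprising calls, and so at most $ak$ for large $Q$.

Now toss in advance one coin for each call of $C$ outside $E$. With probability at least $\rho^{ak}=\gamma^{ak}-o(1)$, the coins of all surprising calls show heads. The actual run then has the same entries and weights as the reference run, and outputs a solution. It takes polynomial time, since the weights are rationals of $O(N\log m)$ bits.

With probability $1-o(1)$, at most $\rho Q+Q^{2/3}$ coins show heads. When both events occur, the number of queries is at most $\rho Q+Q^{2/3}+O(Q/\log Q)\le\gamma Q$. ■

### 2.5 A limit on guessing

To show that the exponent $ak$ is nearly optimal, we hide many marks, and release the pieces of a satisfying string only to a query that names them all. The recursion that collects the marks must itself reveal nothing, or the learner could locate them by binary search.

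Fix integers $a,b,d\ge1$ and put $t=ad$. For large $\ell$, let $\lambda=b\ell$, and let $n$ be the least multiple of $\ell$ with $n^a\ge2^\ell$. Let $\varphi$ be a predicate on $\{0,1\}^\lambda$ with a satisfying string $w_1\cdots w_b$, in pieces of length $\ell$. The *scanning task* has the following calls:

- $mark(j,i)$, for $1\le j\le d$ and $0\le i\le n$;
- $piece_j(Z)$, for $1\le j\le b$ and $Z$ a set of at most $t$ inputs of $mark$;
- $scan(e,Z)$, for $e\in\{0,\ell,2\ell,\dots,dn\}$ and $Z$ as before.

The call $scan(e,Z)$ is *final* if $e=dn$, or if $e\ge n$ and $|Z|=t$. The initial examples are $scan(0,\emptyset)\to ok$, and $mark(j,0)\to no$ for each $j$. There are four kinds of clauses.

- Mark$[j,U]$, for each $a$-element set $U\subseteq\{1,\dots,n\}$, applies to $mark(j,i)$. It returns $yes$ if $i\in U$, and $no$ otherwise.
- Show$[j,u]$, for $u\in\{0,1\}^\ell$, applies to $piece_j(Z)$. It calls $mark$ on the elements of $Z$, padded to $t$ calls with $mark(1,0)$. It returns $u$ if all the outputs are $yes$, and $none$ otherwise.
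- Loop first tests that $scan(e,Z)$ is not final. It performs the steps numbered $e+1,\dots,e+\ell$, which update $Z$, and then returns the output of $scan(e+\ell,Z)$. Step number $e'$ calls $mark(j,i)$, where $j=\min(\lfloor|Z|/a\rfloor+1,d)$ and $i\in\{1,\dots,n\}$ is congruent to $e'$ modulo $n$. It adds $(j,i)$ to $Z$ if the output is $yes$ and $|Z|<t$.
- End first tests that $scan(e,Z)$ is final, and then calls $piece_1(Z),\dots,piece_b(Z)$. It returns $bad$ if all the outputs are strings and their concatenation falsifies $\varphi$. Otherwise it returns $ok$.

With background predicates for the bookkeeping, each clause has $O(\ell)$ literals. In the order on calls, $mark$ lies below $piece$, $piece$ lies below $scan$, and $scan$ calls decrease as $e$ grows.

Given positions $1\le v_1<\dots<v_t\le n$, the *hidden set* is $S=\{(\lceil i/a\rceil,v_i):1\le i\le t\}$. Put $U_j=\{v:(j,v)\in S\}$. The target consists of Loop, End, the clauses Mark$[j,U_j]$ and the clauses Show$[j,w_j]$, so $k=d+b+2$.

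Under the target, $mark$ returns $yes$ exactly on $S$. The call $piece_j(Z)$ returns $w_j$ if $Z=S$, and $none$ otherwise. Every $scan$ call returns $ok$.

Starting from $scan(0,\emptyset)$, the $i$-th element of $S$ is collected at step $v_i$, and the first final call is $scan(n,S)$. Therefore
$$Q=n+n/\ell+b=(1+o(1))n,\qquad m=2+d\binom na+b2^\ell=\Theta(2^\ell)=\Theta(Q^a).$$

**Lemma 4:** Every solution $P$ contains a clause Show$[j,u_j]$ for each $j$. For any choice of such clauses, $u_1\cdots u_b$ satisfies $\varphi$.

**Proof**
To derive the initial examples, $P$ must contain Loop, End, a Show clause for each $piece_j$, and a Mark clause for each $j\le d$. Choose one clause of each of these kinds, and run the chosen clauses on $scan(0,\emptyset)$.

Any $n$ consecutive steps visit all positions. So the $a$ marks with first argument $j$ are collected within $n$ steps of the collection of all earlier ones, and all $t$ marks are collected within $dn$ steps. The final call thus has $|Z|=t$, and the chosen Show clauses return $u_1,\dots,u_b$. Since $P$ does not derive $bad$ for $scan(0,\emptyset)$, their concatenation satisfies $\varphi$. ■

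**Lemma 5:** Let $S$ be uniformly random among the $\binom nt$ hidden sets. The probability that a learner asks some $piece_j(S)$ among its first $q$ queries is at most
$$\sum_{i=1}^{t}\binom qi\Big/\binom nt .$$

**Proof**
The learner's input does not depend on $S$. Fix its coins, and assume without loss of generality that it repeats no query. Call a query *positive* if it is answered $yes$ or has the form $piece_j(S)$. The answer to any other query is determined by its predicate.

Take an $S$ for which the event occurs. Stop the run at the first query $piece_j(S)$ or at the $t$-th $yes$, whichever comes first. Record which of the queries so far were positive. The record is a nonempty subset of $\{1,\dots,q\}$ with at most $t$ elements.

From the record we can replay the run up to the stopping point. At that point either the last query names $S$, or the $t$ positive queries list its elements. So different sets $S$ have different records. ■

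**Theorem 5:** Assume SETH. Fix integers $a,c\ge1$ and $k\ge c+4$, a rational $\gamma\in(0,1)$, and $\delta>0$. Consider tasks with a $k$-clause target, $m=\Theta(Q^a)$, and $O(\log m)$ literals per clause. No learner succeeds on all sufficiently large such tasks, within $\gamma Q$ queries and $O(m^c)$ steps, with probability at least $\gamma^{a(k-c-3)}+\delta$.

**Proof** (by contradiction)
Put $b=c+1$ and $d=k-c-3$, so that $t=a(k-c-3)$. Let $\varphi$ be an $r$-CNF formula, padded so that $b$ divides its number $\lambda$ of variables. Choose $S$ uniformly, and run the learner within its limits on the corresponding input. Knowing $S$, we can answer every query except $piece_j(S)$. If that is asked, we abort.

Suppose that $\varphi$ is satisfiable. Until it aborts, the simulation is a run on a scanning task. By Lemma 5 with $q=\lfloor\gamma Q\rfloor=(\gamma+o(1))n$, it aborts with probability at most $\gamma^t+o(1)$. So it obtains a solution with probability at least $\delta-o(1)$, and Lemma 4 then gives a satisfying string.

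We accept only after verifying such a string, and repeat $O(1/\delta)$ times. This decides satisfiability with bounded error in time $m^c\lambda^{O(1)}=2^{c\lambda/(c+1)}\lambda^{O(1)}$ for every $r$, contrary to SETH. ■

## 3 Results

Table 1 collects the bounds. In the first row $s$ is constant. In the second, $\mu=\min(m,Q)$. In the third, $m=\Theta(Q^a)$ and the target has a constant number $k\ge c+4$ of clauses.

| *requirement* | *achievable* | *not achievable* | *assumption* |
|---|---|---|---|
| always succeed with $Q-s$ queries | $m^{s+1}N^{O(1)}$ clause evaluations | time $m^{s+1-\varepsilon}N^{O(1)}$ | SETH |
| always succeed in polynomial time | $\mu$ queries | $\mu-\mu^\varepsilon$ queries | NP $\not\subseteq$ BPP |
| ask at most $\gamma Q$ queries | probability $\gamma^{ak}-o(1)$ in polynomial time | probability $\gamma^{a(k-c-3)}+\delta$ in time $O(m^c)$ | SETH |

Table 1.

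The difficulty does not come from expensive background predicates. In the tasks used for Theorems 2 and 5, these predicates are explicit and can be evaluated in time polylogarithmic in $m$.

SETH is needed only because a learner may inspect their definitions. Suppose instead that it can only evaluate them. Then Lemma 3 and the proof of Theorem 5 use $\varphi$ only as an oracle. They would find the single string accepted by an unknown $\varphi$, with constant probability, in $o(2^\lambda)$ evaluations. This is impossible when that string is uniformly random. So Theorems 2 and 5 hold unconditionally for such learners.

As a small instance, take a flag task with $n=4$, $s=2$ and $v^*=3$. The examples $p(0,ok)$ and $p(5,ok)$ admit only this program:

> $p(I,Y)$ :- $I=0,\ assign(ok,Y)$.
> $p(I,Y)$ :- $pred(I,J),\ p(J,Z),\ move(3,w_0,I,Z,Y)$.
> $p(I,Y)$ :- $pred(I,J),\ p(J,Z),\ unflag(Z,U_0),\ piece_1(J,U_1),\ judge(J,U_0,U_1,w_2,Y)$.
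> $piece_1(I,Y)$ :- $p(I,Z),\ show(w_1,Z,Y)$.

FILP asks for $p(4)$, $p(3)$, $p(2)$, $p(1)$ and $piece_1(3)$. It reads $w_0$ and $w_1$ from the answers and finds $w_2$ in one pass over the clauses. A learner with three queries may hear nothing but $ok$, and must then find all three pieces at once.

## 4 Conclusion

Three conclusions can be drawn about example completion.

First, under SETH the belief of Bergadano and Gunetti holds in a sharp form. A learner that keeps FILP's guarantees pays, in the worst case, a factor $m$ for each query it saves. Earlier hardness results do not give this. Those of [Cohen, 1995] concern learning recursive programs from random examples, without queries on recursive calls. Jha and Seshia [2017] show that synthesis with the exact minimum number of queries is NP-hard. In Theorem 2 the minimum is zero, and an efficient learner cannot get more than a constant below $Q$.

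Second, the value of FILP's queries is partly computational. They can be indispensable to a fast learner even when they exclude no solution. The closest earlier results of this kind separate the sample sizes needed by efficient and by unrestricted learners, under cryptographic assumptions [Decatur *et al.*, 1999; Servedio, 2000]. We borrow from them the idea of placing a computational shortcut in rarely seen examples. Here the learner chooses its own queries, the assumptions are worst-case, and the exponent of the time needed is determined exactly.

Finally, savings remain possible in two situations. One is a hypothesis space smaller than the completion. The other is a tolerance for failure: for a fixed polynomial time bound large enough for Theorem 4, the success probability that can be guaranteed under SETH is $\gamma^{(1+o(1))ak}$ as $k$ grows. The tasks of Theorem 5, unlike those of Theorem 2, have many solutions. All our hard hypothesis spaces are designed lists of clauses, and we leave open whether the same bounds hold when the space must contain every well-moded clause over a given predicate set.
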